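# Approximating a Collection of Frequent Sets by k of Its Members: The Gain over 1 − 1/e

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Afrati, Gionis and Mannila proposed to summarize a collection of frequent item sets by $k$ sets whose subsets cover as much of it as possible, and obtained the approximation ratio $1-1/e$. We improve this ratio when the $k$ sets are taken from the collection. If frequent sets have at most $d$ items, the greedy algorithm achieves
$$1-\frac1e+\frac1{e(2d+7)}.$$
A randomized version achieves the same ratio, with high probability, given only the border of the collection. The order of the gain is optimal: for large fixed $d$, no polynomial-time algorithm beats $1-1/e+(3+o(1))/(ed)$ unless NP = RP.

We also consider summaries by arbitrary sets of false-positive ratio below $\alpha$. We extend the polynomial-time guarantee $1-1/e$ from $\alpha\le1$ to every fixed $\alpha>0$, and show that for each such $\alpha$ no larger constant is possible unless NP = RP.

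**Keywords:** frequent item sets, maximum coverage, hardness of approximation

## 1. INTRODUCTION

A frequent-set miner usually reports far more sets than anyone can read. Afrati, Gionis and Mannila [1] suggested reporting only $k$ sets, each standing for all its subsets. Choosing them is a special case of Max $k$-Cover, so the greedy algorithm has ratio $1-1/e$. For general set systems this constant is optimal unless P = NP [8]. We ask how much is gained from the fact that the covering sets here are powersets.

A small example shows where a gain can come from. Suppose that we compare ourselves with the solution $\{ABD, ACE\}$, and that we select $ABC$. We cover $B$ and $AB$, which the other solution also covers. But we then necessarily cover $BC$ and $ABC$, which it misses. Such extra sets are absent from the usual worst-case instances for the greedy algorithm.

Let $\mathcal D$ be a downwards closed collection whose largest set has $d\ge1$ items. Its *border* consists of its maximal sets. Write $\mathcal P(Z)$ for the powerset of $Z$. The *spanners* $Z_1,\dots,Z_k$ *span* the collection $\mathcal A=\bigcup_i\mathcal P(Z_i)$, whose *coverage* is $|\mathcal A\cap\mathcal D|$.

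**Problem 1** ([1]). *Given $\mathcal D$ and $k$, choose at most $k$ admissible spanners so as to maximize the coverage.*

Our results are as follows.

- For spanners from $\mathcal D$, the greedy algorithm has ratio $1-1/e+1/(e(2d+7))$. Note that $d\le\log_2|\mathcal D|$. The general results on coverage known to us give a gain that is exponentially small in $d$.
- The same ratio is attained with high probability when only the border is given. The ratio in [1] for this case is $1-1/e-\epsilon$.
- Unless NP = RP, the gain cannot exceed $(3+o(1))/(ed)$ for large fixed $d$. Under this assumption the best polynomial-time ratio is therefore $1-1/e+\Theta(1/d)$. In [1] only exact optimization is shown to be hard.
- For spanners of false-positive ratio below any fixed $\alpha>0$, the ratio $1-1/e$ is attainable in polynomial time, and it is the best constant unless NP = RP. We also determine the worst-case exponent of the number of candidate spanners.

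Section 2 fixes the variants. Sections 3 and 4 treat the two forms of input, and Section 5 contains the hardness proofs. Section 6 discusses earlier work and Section 7 concludes.

## 2. PROBLEM VARIANTS

We use the names from [1]. In APRX-COLLECTION all of $\mathcal D$ is listed in the input. In APRX-BORDER only the border is listed, and $\mathcal D$ may be exponentially larger. Unless stated otherwise, the admissible spanners are the members of $\mathcal D$, and it suffices to use border sets. The optimal coverage is denoted by $\mathrm{OPT}$.

The *false-positive ratio* of a set $S$ is $|\mathcal P(S)\setminus\mathcal D|/|\mathcal P(S)\cap\mathcal D|$. For $\alpha>0$, let $\mathcal D_\alpha$ consist of the sets whose ratio is below $\alpha$. In terms of the *density* $\operatorname{dens}_{\mathcal D}(S)=|\mathcal P(S)\cap\mathcal D|/2^{|S|}$,
$$\mathcal D_\alpha=\{S:\operatorname{dens}_{\mathcal D}(S)>1/(1+\alpha)\}.$$
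This collection is downwards closed [1, Lemma 1]. An item that occurs in no set of $\mathcal D$ can thus be deleted from any spanner without affecting admissibility or coverage. We discard such items, so every singleton belongs to $\mathcal D$.

## 3. THE FULL COLLECTION AS INPUT

### 3.1 Spanners inside the collection

We may assume that the border has more than $k$ sets. The greedy algorithm selects distinct border sets $G_1,\dots,G_k$. Let $\mathcal A_t$ be spanned by the first $t$ of them, with $\mathcal A_0=\emptyset$. Step $t$ maximizes the *gain* $\gamma_t=|\mathcal A_t\setminus\mathcal A_{t-1}|$.

Fix distinct border sets $O_1,\dots,O_k$ spanning an optimal collection $\mathcal A^*$. Call step $t$ a *hit* if $G_t$ is one of the $O_i$. Among the sets in $\mathcal A_t\setminus\mathcal A_{t-1}$, let $x_t$ count those contained in no $O_i$, and let $y_t$ count those contained in at least two.

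**Lemma 1.** *If step $t$ is not a hit, then $\gamma_t\le(d+1)x_t+y_t$.*

*Proof.* Let $X\in\mathcal A_t\setminus\mathcal A_{t-1}$ be contained in exactly one $O_i$. As $G_t$ and $O_i$ are distinct maximal sets, there is an item $v\in G_t\setminus O_i$. The set $X\cup\{v\}$ lies in $\mathcal A_t$, and it is not in $\mathcal A_{t-1}$ because $X$ is not. It is not contained in $O_i$ because of $v$, nor in another $O_j$ because of $X$. Hence it is counted by $x_t$. Each set arises in this way from at most $d$ sets $X$. □

Sets counted by $x_t$ help the later steps, since they use up nothing of $\mathcal A^*$. Sets counted by $y_t$ help the earlier steps, since until they are covered they contribute to the gains of two optimal spanners. The next proof adds up both effects. It allows a small error in each step, for use in Section 4.

**Theorem 1.** *For spanners from $\mathcal D$, the greedy algorithm satisfies*
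$$|\mathcal A_k|\ge\Big(1-\frac1e+\frac1{e(2d+7)}\Big)\mathrm{OPT}.$$
*This remains true if each step comes only within $\mathrm{OPT}/(16k^2)$ of the largest available gain.*

*Proof.* Put $\zeta=1/(16k)$, $q=1-1/k$ and $\rho_t=(1-\zeta)\mathrm{OPT}-|\mathcal A_t|$. If $k=1$ or $\rho_k\le0$, the ratio is at least $15/16$. So let $k\ge2$ and $\rho_k>0$.

Let $h_t$ be the number of hits before step $t$. The sum $\sum_i|\mathcal P(O_i)\setminus\mathcal A_{t-1}|$ has at most $k-h_t$ nonzero terms, so it is at most $(k-h_t)\gamma_t+\zeta\,\mathrm{OPT}$. It is also at least
$$|\mathcal A^*\setminus\mathcal A_{t-1}|+\sum_{s\ge t}y_s=\mathrm{OPT}-|\mathcal A_{t-1}|+\sum_{s<t}x_s+\sum_{s\ge t}y_s.$$
Therefore
$$k\gamma_t\ge\rho_{t-1}+E_t,\qquad\text{where } E_t=h_t\gamma_t+\sum_{s<t}x_s+\sum_{s\ge t}y_s.$$
This gives $\rho_t\le q\rho_{t-1}-E_t/k$, and hence
$$q^{k-t}\gamma_t\ge\frac{\rho_k}{k},\qquad \rho_k\le q^k\,\mathrm{OPT}-\frac1k\sum_{t=1}^kq^{k-t}E_t.\tag{1}$$

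We regroup the subtracted quantity according to the step $s$ responsible for each term. Let $\varphi(s)=\min\{(k-s)/(d+1),\,s/2\}$. A hit $s$ contributes at least
$$\frac1k\sum_{t>s}q^{k-t}\gamma_t\ge\frac{(k-s)\rho_k}{k^2}\ge\frac{\varphi(s)\rho_k}{k^2}.$$
Any other step $s$ contributes
$$x_s(1-q^{k-s})+y_sq^{k-s}(1-q^s)\ge\frac{q^{k-s}}k\Big(x_s(k-s)+\frac{y_ss}2\Big)\ge\frac{\varphi(s)\rho_k}{k^2}.$$
The first inequality uses $q^{-j}-1\ge j/k$ and $1-q^s\ge s/(2k)$. The second uses Lemma 1 and (1).

The region under $\varphi$ on $[0,k]$ is a triangle of area $ak^2$, where $a=1/(2d+6)\le1/8$. The sum $\sum_s\varphi(s)$ is its trapezoidal approximation. This is exact except on the unit interval containing the peak, where it loses at most $1/8$ because the slope changes by at most 1. Thus
$$\rho_k\Big(1+a-\frac1{8k^2}\Big)\le q^k\,\mathrm{OPT}\le\frac{\mathrm{OPT}}{e(1+1/(2k))},$$
using $q^k\le e^{-1-1/(2k)}$. It follows that
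$$\frac{\rho_k}{\mathrm{OPT}}\le\frac1{e(1+a+1/(4k))}\le\frac1{e(1+a)}-\zeta.$$
So $|\mathcal A_k|/\mathrm{OPT}\ge1-1/(e(1+a))$, which is the stated ratio. □

The next theorem, proved in Section 5, shows that the gain is within a factor $6+o(1)$ of the best possible unless NP = RP.

**Theorem 2.** *There is an absolute constant $C$ such that the following holds for every sufficiently large fixed $d$. Unless NP = RP, no polynomial-time algorithm, even a bounded-error randomized one, achieves the ratio*
$$1-\frac1e+\frac3{ed}+\frac{C\sqrt{\log d}}{d^{3/2}}$$
*for APRX-COLLECTION or APRX-BORDER on collections whose sets have at most $d$ items.*

### 3.2 Spanners with false positives

With spanners from $\mathcal D_\alpha$, the difficulty is to bound the number of candidates. It is shown in [1] that every member of $\mathcal D_1$ is a union of two members of $\mathcal D$. That statement is the first case of a classical theorem.

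**Fact 1** (Brace and Daykin [5]). *Let $s>r\ge2$. If more than $(r+2)2^{s-r-1}$ distinct subsets of an $s$-element set $S$ have union $S$, then some $r$ of them have union $S$.*

Let $r(\alpha)$ be the least integer $r\ge2$ with $2^{r+1}\ge(r+2)(1+\alpha)$. It equals 2 for $\alpha\le1$ and 3 for $1<\alpha\le11/5$, and it grows logarithmically in $\alpha$.

**Lemma 2.** *For every $\alpha>0$ we have $|\mathcal D_\alpha|\le|\mathcal D|^{r(\alpha)}$. No smaller exponent is valid for all $\mathcal D$, even up to a constant factor.*

*Proof.* Write $r=r(\alpha)$. A set $S\in\mathcal D_\alpha$ has density above $(r+2)/2^{r+1}$, and its singletons lie in $\mathcal D$. So $S$ is a union of $r$ members of $\mathcal D$, by Fact 1 if $|S|>r$ and trivially otherwise. This proves the bound.

For sharpness, take $N\to\infty$ items. If $r\ge3$, let $\mathcal D$ consist of the sets of size at most 1. Each $r$-set has density $(r+1)/2^r$, which exceeds $1/(1+\alpha)$ by the minimality of $r$. Hence $|\mathcal D_\alpha|\ge\binom Nr$.

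If $r=2$, fix $0<\beta<1$ and let $\mathcal D$ consist of the sets of size at most $b$. For a large constant $b$, the law of large numbers puts every set of size $\lfloor(2-\beta)b\rfloor$ in $\mathcal D_\alpha$. Then $|\mathcal D|=O(N^b)$ and $|\mathcal D_\alpha|=\Omega(N^{\lfloor(2-\beta)b\rfloor})$. □

In particular, the exponent $1+\alpha$ that the experiments of [1] suggest for $\alpha<1$ does not hold in the worst case.

**Theorem 3.** *For every fixed $\alpha>0$, APRX-COLLECTION with spanners from $\mathcal D_\alpha$ has a polynomial-time $(1-1/e)$-approximation.*

*Proof.* We proceed as in [1]. The collection $\mathcal D_\alpha$ is downwards closed, and membership in it can be tested by scanning $\mathcal D$. By Lemma 2 it can be listed level by level in polynomial time. Now apply the standard greedy guarantee for Max $k$-Cover to the sets $\mathcal P(S)\cap\mathcal D$, $S\in\mathcal D_\alpha$. □

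The matching bound is also proved in Section 5.

**Theorem 4.** *Fix $\alpha>0$ and $\epsilon>0$. Unless NP = RP, APRX-COLLECTION with spanners from $\mathcal D_\alpha$ has no polynomial-time $(1-1/e+\epsilon)$-approximation.*

## 4. ONLY THE BORDER AS INPUT

When $\mathcal D$ is not listed, we estimate gains by sampling, as in [1]. Theorem 1 tolerates additive errors, so uniform sampling inside each border set is enough.

**Theorem 5.** *For APRX-BORDER with spanners from $\mathcal D$, the ratio $1-1/e+1/(e(2d+7))$ can be achieved with probability at least $1-\delta$, in time polynomial in the input size and $\log(1/\delta)$. Here $d$ need not be bounded.*

*Proof.* Let the border have $b>k$ sets. The gain of a border set $Z$ at step $t$ is $2^{|Z|}$ times the probability that a uniform subset of $Z$ is contained in none of $G_1,\dots,G_{t-1}$. Estimate each of these at most $kb$ probabilities from $O(k^4\log(b/\delta))$ fresh samples. By Hoeffding's inequality, with probability at least $1-\delta$ all errors are at most $1/(32k^2)$.

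Since $2^{|Z|}\le\mathrm{OPT}$, the unchosen set with the largest estimated gain is then within $\mathrm{OPT}/(16k^2)$ of the best. Theorem 1 applies. □

## 5. HARDNESS OF APPROXIMATION

We build collections in which spanners of size $d$ compete essentially only for their subsets of size $d-3$. Smaller sets are too few to matter, and larger ones account for the term $3/(ed)$. We first prepare a hard covering problem and a lemma on random matchings.

### 5.1 A hard covering problem

A Label Cover instance is a bipartite graph with a left and a right alphabet. Each edge $uv$ carries a map $\pi_{uv}$ from the left alphabet to the right one. A labeling satisfies $uv$ if $\pi_{uv}$ sends the label of $u$ to that of $v$.

**Fact 2** ([2, 14]; see [8] for the regular form). *For each fixed $0<\delta<1/2$, it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies less than a $\delta$ fraction of the edges. This holds for biregular graphs, with degrees and alphabet sizes that depend only on $\delta$ and are at most $\delta^{-O(1)}$.*

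The next lemma is Feige's reduction [8], in the form we need.

**Lemma 3.** *For each fixed $0<\epsilon<1/2$ there is $Q\le\epsilon^{-O(1)}$ for which the following is NP-hard. Given a set $\Omega$ with uniform probability measure $\mu$, and $R=Qn$ subsets $S_1,\dots,S_R$ of measure $1/n$, distinguish between:*

- **Yes:** *some $n$ of the subsets partition $\Omega$.*
- **No:** *every $I\subseteq[R]$ satisfies $\mu(\bigcup_{i\in I}S_i)-|I|/(en)\le1-2/e+3\epsilon$.*

*Proof.* Apply Fact 2 with $\delta=\epsilon^3/8$. Let there be $n$ left vertices and $Q$ left labels. Let $\Omega$ consist of the pairs $(v,x)$, where $v$ is a right vertex and $x$ maps right labels to neighbors of $v$. For a left vertex $u$ and a left label $a$, put
$$S_{u,a}=\{(v,x):v\text{ is adjacent to }u,\ x(\pi_{uv}(a))=u\}.$$
By biregularity each such set has measure $1/n$. A satisfying labeling gives a partition.

In the other case, view $I$ as giving each $u$ a list $L(u)$ of labels. Let $y_v$ be the average of $|L(u)|$ over the neighbors of $v$. Let $p_{v,b}$ be the fraction of those neighbors with $b\in\pi_{uv}(L(u))$. Then $\sum_bp_{v,b}\le y_v$, and the uncovered fraction of the pairs $(v,x)$ is $\prod_b(1-p_{v,b})$.

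Call $v$ exceptional if $y_v\le2$ and $p_{v,b}>\epsilon$ for some $b$. Label such a $v$ by $b$, and label each $u$ at random from its list, or arbitrarily if the list is empty. At most an $\epsilon/2$ fraction of the neighbors of an exceptional $v$ have lists longer than $4/\epsilon$. So in expectation at least an $\epsilon^2/8$ fraction of its edges are satisfied. Hence at most an $\epsilon$ fraction of the right vertices are exceptional.

For any other $v$, the uncovered fraction is at least $(2-y_v)/e-2\epsilon$. This is trivial if $y_v>2$. Otherwise
$$\prod_b(1-p_{v,b})\ge e^{-(1+\epsilon)y_v}\ge e^{-y_v}-2\epsilon\ge(2-y_v)/e-2\epsilon.$$
Averaging over $v$ finishes the proof, since $y_v$ has mean $|I|/n$. □

### 5.2 Random matchings

The *random greedy process* on a hypergraph repeatedly selects a uniformly random *available* edge, that is, an edge disjoint from those already selected. Part (b) below says that its output obeys nearly the same exponential moment bound as independent sampling.

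**Lemma 4.** *Fix $M\ge2$, $0<c<1$, $B\ge1$ and $\xi>0$. For every sufficiently small fixed $\delta>0$, the following holds for large $N$. Let $H$ be an $M$-uniform hypergraph on $N$ vertices with all degrees $(1\pm N^{-c})\Delta>0$, in which any two vertices lie in at most $N^{-c}\Delta$ common edges.*

*Run the process for $K=\lfloor(1-\delta)N/M\rfloor$ steps, or until it is stuck, and let $\mathcal M$ be the result. Call the run successful if, for every $i<K$, at least $(1-\delta)(1-Mi/N)^M|H|$ edges are available after $i$ steps.*

*(a) The run is successful with probability at least $1-\exp(-N^{\Omega(1)})$.*

*(b) For every $\lambda:H\to[1,B]$ with mean $\bar\lambda$,*
$$\mathbb E\Big[\mathbf 1_{\rm success}\prod_{Z\in\mathcal M}\lambda(Z)\Big]\le(e^\xi\bar\lambda)^K.$$

*Proof.* (a) This is the standard trajectory argument (compare [3]). Implied constants may depend on $M$ and $\delta$. Put $u_i=1-Mi/N\ge\delta$. For each vertex $v$, matched or not, let $d_i(v)$ count the edges containing $v$ whose other vertices are unmatched after $i$ steps. Put
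$$Y_i(v)=\frac{d_i(v)}{\Delta u_i^{M-1}},\qquad \epsilon_i=\max_v|Y_i(v)-1|,$$
and stop if $\epsilon_i>1/2$.

Before stopping there are $(1\pm\epsilon_i)N\Delta u_i^M/M$ available edges. So the next edge meets a given set of $M-1$ unmatched vertices with probability
$$\big(1+O(\epsilon_i+N^{-c})\big)\frac{M(M-1)}{Nu_i}.$$
Also $(u_i/u_{i+1})^{M-1}=1+M(M-1)/(Nu_i)+O(N^{-2})$. Hence the increment of $Y_i(v)$ has conditional mean $O((\epsilon_i+N^{-c})/N)$. Its absolute value is always $O(N^{-c})$ and has conditional mean $O(1/N)$. The conditional variances therefore sum to $O(N^{-c})$.

Freedman's inequality [9] says that a martingale with increments bounded by $b$ and total conditional variance at most $V$ ever moves by $a$ with probability at most $2\exp(-a^2/(2V+2ab))$. So with probability $1-\exp(-N^{\Omega(1)})$, the martingale parts of all the $Y_i(v)$ stay within $N^{-c/3}$. In that event, up to and including the stopping time,
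$$\epsilon_i\le O(N^{-c/3})+O(1/N)\sum_{j<i}\epsilon_j.$$
Gronwall's inequality gives $\epsilon_i=O(N^{-c/3})$. Thus we never stop, and the run is successful.

(b) We use a weighted form of the random-order counting argument of [12]. For an ordered matching $Z_1,\dots,Z_K$, let $\Lambda_i$ be the $\lambda$-weight of the edges disjoint from $Z_1,\dots,Z_i$. The process that selects available edges proportionally to $\lambda$ has total probability at most 1, so
$$\sum_{(Z_1,\dots,Z_K)}\ \prod_{i=0}^{K-1}\frac{\lambda(Z_{i+1})}{\Lambda_i}\le1.\tag{2}$$

Fix a matching of size $K$ and order it at random. At most $(1+o(1))M\delta|H|$ edges of $H$ contain an unmatched vertex, and $o(|H|)$ edges meet some matching edge twice. Every other edge meets $M$ distinct matching edges, so it avoids the first $i$ with probability at most $(1-i/K)^M$. With $\beta=2BM\delta$ we obtain
$$\mathbb E\Lambda_i\le L_i:=\bar\lambda|H|\big((1-i/K)^M+\beta\big).$$
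By convexity, $\mathbb E\prod_i\Lambda_i^{-1}\ge\prod_iL_i^{-1}$. So by (2), the sum of $\prod_i\lambda(Z_i)$ over all ordered matchings is at most $\prod_iL_i$.

Since $u_i\ge1-i/K$, each successful run has probability at most $\prod_i[(1-\delta)(1-i/K)^M|H|]^{-1}$. The expectation in (b) is therefore at most
$$\Big(\frac{\bar\lambda}{1-\delta}\Big)^K\prod_{j=1}^K\big(1+\beta(K/j)^M\big)\le\Big(\frac{\bar\lambda}{1-\delta}\exp\int_0^1\ln(1+\beta x^{-M})\,dx\Big)^K.$$
The integral tends to 0 with $\delta$, by dominated convergence. □

### 5.3 The reduction

Fix a large $d$ and take an instance of Lemma 3 with $\epsilon=d^{-2}$. Set
$$M=\binom d3,\qquad m=R^{100M},\qquad k=m^{d-3},\qquad p=\frac1n,\qquad\tau=\sqrt{\frac{\ln Q+5}M}.$$
Then $p^M\ge m^{-1/100}$. Also $\tau=O(d^{-3/2}\sqrt{\log d})$, so $\tau\le1/2$. Instances with bounded $R$ can be solved exhaustively. Until the end of Section 5.4, asymptotic notation refers to $R\to\infty$ with $d$ fixed.

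The items form $d$ groups of size $m$. A *block* has one item from each group. A *cell* has one item from each of $d-3$ groups, and its *type* is the triple of groups it misses. There are $Mk$ cells, and a block contains one cell of each of the $M$ types.

Give each cell $f$ an independent uniform label $\ell(f)\in\Omega$. Let $T_i=\{f:\ell(f)\in S_i\}$. Let $H_i$ be the $M$-uniform hypergraph on $T_i$ whose edges are the blocks with all their cells in $T_i$.

With probability $1-o(1)$ the labels are *regular*, meaning that for all $i$:

- $|T_i|=(1+o(1))pMk$;
- all degrees of $H_i$ are $(1\pm m^{-1/5})\Delta$, where $\Delta=p^{M-1}m^3$.

The first property is Chernoff's bound. For the second, condition on $f\in T_i$, so that the degree of $f$ has mean $\Delta$. Changing the label of another cell changes this degree by at most the number of blocks containing both cells. These numbers are at most $m^2$ and sum to $(M-1)m^3$, so their squares sum to at most $Mm^5$. As $m^{-1/5}\Delta\ge m^{2.79}$, the bounded-differences inequality gives failure probability $\exp(-\Omega(m^{0.58}))$, which allows a union bound.

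For regular labels, $|H_i|=(1+o(1))p^Mm^d$, and Lemma 4 applies to each $H_i$ with $c=1/(5d)$. Use it with $B=1+2^M$, $\xi=1/Q$ and a sufficiently small $\delta\le\epsilon$. Run the processes independently, obtaining matchings $\mathcal M_i$ with target sizes $K_i$. All runs succeed with probability $1-o(1)$.

The output is the budget $k$ and the collection $\mathcal D$ of all subsets of blocks in $\mathcal M_1\cup\dots\cup\mathcal M_R$. This takes polynomial time. If the blocks are viewed as transactions, $\mathcal D$ is the collection of sets with support at least one.

Let $M'=1+d+\binom d2$ be the number of subsets of a block that are larger than a cell. In the Yes case, $n$ of the $T_i$ partition the cells. Their matchings contain between $(1-\delta)k-n$ and $k$ blocks in total. No two of these blocks share a cell, so no two share a larger set. Hence, with probability $1-o(1)$,
$$\mathrm{OPT}\ge(1-2\epsilon)(M+M')k.\tag{3}$$

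### 5.4 The No case

We will compare an arbitrary choice of blocks with a strategy whose description is too short to exploit the random labels. For functions on cells, write $\langle g,h\rangle=\sum_fg(f)h(f)$. Put $\eta=m^{-1/4}$.

A *cylinder* is a set of cells of one type $J$, defined by a conjunction of conditions, one for each group $j\notin J$, where condition $j$ ignores the item in group $j$. There are at most $M2^{dm^{d-4}}=\exp(O(k/m))$ cylinders. The next lemma is a weak regularity lemma in the style of [10, 17].

**Lemma 5.** *There is a family $\mathcal W$ of at most $\exp(O(k/\sqrt m))$ functions from cells to $[0,1]$, independent of the labels, with the following property. For every set $T$ of cells and every function $W$ from cells to $[0,1]$, there is $w\in\mathcal W$ such that $h=(W-w)\mathbf 1_T$ satisfies*
$$|\langle h,\mathbf 1_C\rangle|\le\eta Mk$$
*for every cylinder $C$ and for $C=\{f:w(f)>1/e\}$.*

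*Proof.* Start with $w=0$. While some $C$ violates the inequality, add $\pm\eta\mathbf 1_C$ to $w$, with the sign of $\langle h,\mathbf 1_C\rangle$, and truncate to $[0,1]$. Each step lowers $\sum_{f\in T}(W(f)-w(f))^2$ by at least $\eta^2Mk$. So there are at most $\eta^{-2}=\sqrt m$ steps.

A step is described by a sign together with either a cylinder or the instruction to use the current level set. Let $\mathcal W$ consist of the results of all sequences of at most $\sqrt m$ such steps. □

**Lemma 6.** *Let the labels be regular, and let $h$ be as in Lemma 5 with $T=T_i$. Define $\lambda(Z)=\prod_f(1+\tau h(f))$, the product being over the cells of the block $Z$. Then $\lambda$ has mean $1+o(1)$ on $H_i$, uniformly in $i$ and $h$.*

*Proof.* Since $h$ vanishes outside $T_i$,
$$\sum_{Z\in H_i}(\lambda(Z)-1)=\sum_{\text{all blocks }Z}\Big[\prod_{f\subset Z}(\mathbf 1_{T_i}+\tau h)(f)-\prod_{f\subset Z}\mathbf 1_{T_i}(f)\Big].$$
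Write $Z_J$ for the cell of type $J$ in $Z$. The right side telescopes into $M$ sums of the form
$$\tau\sum_Zh(Z_J)\prod_{J'\ne J}\phi_{J'}(Z_{J'}),\qquad 0\le\phi_{J'}\le2.$$
Fix the three items in the groups of $J$. As a function of $Z_J$, each factor $\phi_{J'}$ then ignores a group in $J'\setminus J$. Also $\phi_{J'}/2$ is an average of indicators of its level sets. So the product is $2^{M-1}$ times an average of indicators of cylinders. Each of the $M$ sums thus has absolute value at most $m^32^M\eta Mk=O(m^{d-1/4})=o(|H_i|)$. □

**Lemma 7.** *In the No case, with probability $1-o(1)$, every choice of at most $k$ blocks from $\bigcup_i\mathcal M_i$ covers at most $(1-1/e+5\epsilon+2\tau)Mk$ cells.*

*Proof.* For $0/1$-valued functions $g_1,\dots,g_R$ on cells, define
$$\Psi(g_1,\dots,g_R)=\sum_f\Big[1-\prod_i(1-g_i(f))-\frac1e\sum_ig_i(f)\Big].$$
For $\mathbf w=(w_1,\dots,w_R)\in\mathcal W^R$, let $b_i$ be the indicator of $\{f\in T_i:w_i(f)>1/e\}$. For $F=(F_1,\dots,F_R)$ with $F_i\subseteq\mathcal M_i$, let $a_i$ be the indicator of the cells covered by $F_i$. Write $|F|=\sum_i|F_i|$. Since $R\le m^{1/100}$, there are at most $\exp(O(km^{-0.49}))$ tuples $\mathbf w$.

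*Step 1: every $\mathbf w$ has small value.* Fix $\mathbf w$ before drawing the labels. The summands of $\Psi(b_1,\dots,b_R)$ are independent and lie in $[-R,1]$. Each has mean at most $1-2/e+3\epsilon$, by the No condition for $I=\{i:w_i(f)>1/e\}$. By Hoeffding's inequality,
$$\Psi(b_1,\dots,b_R)\le(1-2/e+4\epsilon)Mk\tag{4}$$
fails with probability $\exp(-\Omega(km^{-1/50}))$. So with probability $1-o(1)$ it holds for all $\mathbf w$. Fix regular labels with this property.

*Step 2: no $F$ correlates with the error terms.* Given $\mathbf w$ and $F$, put
$$W_i=\prod_{j<i}(1-a_j)\prod_{j>i}(1-b_j).$$
Let $\hat w_i$ be the function supplied by Lemma 5 for $(T_i,W_i)$, chosen by a fixed rule. Let $h_i=(W_i-\hat w_i)\mathbf 1_{T_i}$, and let $\lambda_i$ be the corresponding function of Lemma 6. These depend only on $F_1,\dots,F_{i-1}$ and $w_{i+1},\dots,w_R$. For fixed $\mathbf w$, consider
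$$X_{\mathbf w}=\sum_F\ \prod_{i=1}^R\ \prod_{Z\in F_i}\frac{\lambda_i(Z)}Q,$$
where the sum is over all $F$, of any size.

For fixed $F_1,\dots,F_{R-1}$, summing over $F_R$ produces the factor $\prod_{Z\in\mathcal M_R}(1+\lambda_R(Z)/Q)$. The weights $1+\lambda_R/Q$ lie in $[1,B]$, and by Lemma 6 their mean is at most $1+2/Q$. The matching $\mathcal M_R$ is independent of the earlier ones. So by Lemma 4(b) this factor, times the indicator that run $R$ succeeds, has conditional expectation at most $e^{3K_R/Q}$. Repeating the argument for $R-1,\dots,1$ gives
$$\mathbb E[\mathbf 1_{\text{all succeed}}X_{\mathbf w}]\le\exp\Big(\frac3Q\sum_iK_i\Big)\le e^{4k},$$
because $\sum_iK_i\le(1+o(1))Rpk=(1+o(1))Qk$.

There are $e^{o(k)}$ tuples $\mathbf w$. By Markov's inequality and Lemma 4(a), with probability $1-o(1)$ every $X_{\mathbf w}$, and hence each of its terms, is at most $e^{5k}$. In that event, for all $\mathbf w$ and all $F$ with $|F|\le k$,
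$$\sum_i\sum_{Z\in F_i}\ln\lambda_i(Z)\le k(\ln Q+5)=\tau^2Mk.$$
The blocks of $F_i$ share no cell, and $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$. So the left side is at least $\tau\sum_i\langle h_i,a_i\rangle-\tau^2Mk$. Therefore
$$\sum_i\langle h_i,a_i\rangle\le2\tau Mk.\tag{5}$$

*Step 3: comparing $F$ with a suitable $\mathbf w$.* Let $|F|\le k$. Choose $w_i=\hat w_i$ for $i=R,R-1,\dots,1$ in turn. This is well defined, since $\hat w_i$ depends on $\mathbf w$ only through its later entries.

Let $\Psi_i=\Psi(a_1,\dots,a_i,b_{i+1},\dots,b_R)$. Both $a_i$ and $b_i$ vanish outside $T_i$, so
$$\Psi_i-\Psi_{i-1}=\langle W_i-1/e,\,a_i-b_i\rangle=\langle h_i,a_i\rangle-\langle h_i,b_i\rangle+\langle w_i-1/e,\,a_i-b_i\rangle.$$
The last term is nonpositive by the definition of $b_i$. The middle term has absolute value at most $\eta Mk$ by Lemma 5. Summing over $i$ and using (4), (5) and $R\eta=o(1)$, we get
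$$\Psi_R\le(1-2/e+5\epsilon+2\tau)Mk.$$
The number of cells covered by $F$ is $\Psi_R+M|F|/e$, and the lemma follows. □

### 5.5 Completing the proofs

*Proof of Theorem 2.* Every spanner can be enlarged to a block of some $\mathcal M_i$. The collection $\mathcal D$ has at most $2^dm^{d-4}\le k$ sets smaller than a cell. By Lemma 7, in the No case we have with high probability
$$\mathrm{OPT}\le\big((1-1/e+5\epsilon+2\tau)M+M'+1\big)k.\tag{6}$$
With absolute implied constants, the ratio of the bound (6) to the bound (3) is
$$1-\frac1e+\frac{M'}{e(M+M')}+O(\epsilon+\tau)=1-\frac1e+\frac3{ed}+O\Big(\frac{\sqrt{\log d}}{d^{3/2}}\Big).$$
An algorithm with a larger ratio would distinguish the two cases of Lemma 3 with bounded error. Then NP ⊆ BPP, which implies NP = RP. Both $\mathcal D$ and its border can be listed in polynomial time, so the conclusion holds for both variants. □

*Proof of Theorem 4.* We add items that use up the allowance for false positives. Take the collection $\mathcal D$ above, and put
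$$\sigma=\frac1{1+\alpha},\qquad L=d+\log_{4/3}(1+\alpha),\qquad t=\lceil L+\log_2(1+\alpha)\rceil.$$
A set $Z$ with $n_j$ items in group $j$ has
$$\operatorname{dens}_{\mathcal D}(Z)\le\prod_j\frac{1+n_j}{2^{n_j}}\le(3/4)^{|Z|-d}.$$
Thus density above $\sigma$ forces $|Z|\le L$. If in addition $Z\notin\mathcal D$, its density is at most $1-2^{-L}$.

Let $Y$ be a set of $y$ new items. Let $\Gamma$ consist of the subsets of $Y$ of size at most $b$, where $b$ is least such that $|\Gamma|>\sigma2^y$. The point probabilities of $\mathrm{Bin}(y,1/2)$ are $O(y^{-1/2})$. So if $Y'\subseteq Y$ misses at most $t$ items, then
$$\operatorname{dens}_\Gamma(Y')\le\Pr[\mathrm{Bin}(y,1/2)\le b+t]\le\sigma+O(t/\sqrt y).$$
Choose the constant $y$ so large that this is at most $\sigma/(1-2^{-L})$.

Let $\mathcal D'=\{X\cup X':X\in\mathcal D,\ X'\in\Gamma\}$. The density of $Z\cup Y'$ in $\mathcal D'$ is $\operatorname{dens}_{\mathcal D}(Z)\operatorname{dens}_\Gamma(Y')$. Hence $Z\cup Y$ is admissible for every $Z\in\mathcal D$.

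Conversely, let $Z\cup Y'$ be admissible, so that $|Z|\le L$. If $Y'$ misses at most $t$ items, the bounds above force $Z\in\mathcal D$. Otherwise $Z\cup Y'$ has at most $2^{L+y-t}\le|\Gamma|$ subsets. The optimum for $\mathcal D'$ with spanners from $\mathcal D'_\alpha$ therefore lies between $|\Gamma|\,\mathrm{OPT}$ and $|\Gamma|(\mathrm{OPT}+k)$.

This changes the ratio of (6) to (3) by $O(1/M)$. For a large enough fixed $d$, the ratio is as close to $1-1/e$ as required. □

## 6. RELATED WORK

The closest work is [1], which supplies the problem, the greedy algorithm, the collections $\mathcal D_\alpha$ and the use of sampling for the border. Our Theorems 1, 3 and 5 strengthen its Theorems 1, 3 and 4. Later summaries of pattern collections, such as [11, 13, 18], use other objectives or representations.

Several general results beat $1-1/e$ under extra assumptions. The curvature bounds of Conforti and Cornuéjols [7] and of Sviridenko, Vondrák and Ward [16] apply here, since a border set is covered only by itself. The curvature can be as large as $1-2^{-d}$, however, so they guarantee a gain of order $2^{-d}$. Bhore, Chan and Manurangsi [4] obtain a gain from shallow cell complexity. For covering sets of size $s$ their result gives $\Omega(s^{-2})$, and here $s=2^d$.

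The proof of Theorem 1 follows [7] in crediting the greedy algorithm for coverage outside the optimum. Schoenebeck, Tao and Yu [15] earlier exploited the rigid structure of its worst cases in influence maximization. What is specific to powersets is Lemma 1.

The hardness proof starts from Feige's reduction [8]. Lemma 4(a) is a coarse version, for nearly regular hypergraphs, of the analysis of Bennett and Bohman [3]. Lemma 4(b) adapts Luria's count of perfect matchings [12]. Lemmas 5 and 6 use the weak regularity method of Frieze and Kannan [10], with bounded approximators as in Trevisan, Tulsiani and Vadhan [17]. Labeling small sets at random and keeping the large sets with permitted label patterns is a familiar device in hypergraph Turán constructions.

The Johnson coverage problem of Cohen-Addad, Karthik C. S. and Lee [6] has the opposite containment, with small sets covering large ones. We do not use their hypothesis about it.

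## 7. CONCLUDING REMARKS

For spanners from the collection, the powerset structure improves the ratio $1-1/e$ by $\Omega(1/d)$, and by no more than $O(1/d)$ unless NP = RP. The coefficient of $1/d$ remains open: our bounds place it asymptotically between $1/(2e)$ and $3/e$.

Our reduction is randomized, and we do not know a deterministic one, which would weaken the assumption to P ≠ NP. We also leave open the variant that allows false positives when only the border is given.
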